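\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Opt}{\operatorname{Opt}}
\newcommand{\size}{\operatorname{size}}

\title{The Smallest Valid Prediction Sets from Partially Labeled Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Javanmardi, Sale, Hofman and H\"ullermeier showed that conformal prediction can be calibrated on sets of candidate labels. Their guarantees either presuppose a very accurate classifier or come with prediction sets that may contain almost every label. We give a procedure that is both valid and asymptotically optimal. It takes as input a bound $\gamma\le1$ on the probability that any given false label is a candidate, where $\gamma=1$ is no restriction. The labeling mechanism is otherwise unknown and may depend on the instance. The procedure covers the true label at the prescribed level for every sample size. For every distribution, its expected set size converges to the smallest size that any valid procedure can achieve, which we identify as the value of a linear program. We determine the rate of convergence on finite instance spaces and show that, for every $0<\gamma<1$, approaching the optimum can require a sample exponential in the number of labels. We also sharpen the original theorem on pooled scores.
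\end{abstract}

\section{Introduction}

Conformal prediction (CP) turns the output of a learning algorithm into a set of labels that contains the truth with a prescribed probability \citep{vovk}. The guarantee rests on calibration data whose labels are known. In partial label learning (PLL), an instance comes only with a set of candidates, one of which is correct \citep{cour,liudietterich}.

\citet{javanmardi} brought the two settings together. They proved that calibrating on the least conforming candidate is always valid, and that pooling or averaging the scores of the candidates is valid if the classifier is sufficiently accurate. In their experiments, the first two rules often return most of the label space and the third often undercovers. They ask for more efficient sets and for guarantees that do not depend on a particular score.

Other work answers these questions in part. \citet{cauchois} show that, without assumptions, covering the true label forces large sets, and they cover some candidate instead. \citet{gong} propose and analyze another calibration scheme for PLL models. \citet{fuchs} calibrate on pseudo-labels and cover the Bayes label up to error terms, under a well-specified model with Bernstein and low-noise conditions; they leave the minimality of their sets open. For interval outcomes with unrestricted censoring, \citet{liutamer} obtain valid sets that are consistent for an oracle set under regularity conditions. Corrections for noisy labels rely on a model of the noise \citep{sesia,clarkson}.

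We determine what is achievable under the standard condition of PLL, a bound $\gamma$ on the ambiguity degree. Our main result (Theorem~\ref{thm:main}) is a single procedure that is valid in finite samples and whose size converges, for every distribution, to the infimum over \emph{all} valid procedures. To our knowledge, this is the first optimality result under a bounded ambiguity degree. For i.i.d.\ data it is asymptotically at least as efficient as each of the three rules of \citet{javanmardi} under that rule's own hypothesis. Under their random contamination model with ten labels, it reaches the size of the oracle for precise labels, whereas the pooled and pessimistic rules provably return more than eight labels on average.

\section{Background}

\subsection{Partial Label Learning}

Let $\cX$ be a standard Borel space and $\cY=\{1,\dots,K\}$ with $K\ge2$. A data point is a triple $(X,Y,S)$ with $Y\in S\subseteq\cY$, of which only $(X,S)$ is observed. For $\gamma\in(0,1]$, let $\cP_\gamma$ be the set of laws of such triples for which, for every $z\in\cY$,
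\begin{equation}\label{eq:amb}
\Prob(z\in S\mid X,Y)\le\gamma\quad\text{almost surely on }\{Y\ne z\}.
\end{equation}
In the terminology of \citet{cour}, the \emph{ambiguity degree} is at most $\gamma$. False candidates may depend on the instance, on the true label and on each other. The class $\cP_1$ contains every law. In general, the law of $(X,S)$ does not determine that of $(X,Y)$, even when $\gamma<1$.

\subsection{Conformal Prediction}

Fix an error rate $\epsilon\in(0,1)$. Anything learned from a separate training set is regarded as fixed. The calibration triples are $(x_j,y_j,S_j)$, $j=1,\dots,n$, and the test pair is $(x_{new},y_{new})$.

For a multiset $\cE$ of scores, let $q(\cE,\epsilon)$ be its element of rank $\lceil(1+|\cE|)(1-\epsilon)\rceil$ in increasing order, or $+\infty$ if there is none. Given a probabilistic classifier $\hat f$ and the score $\alpha(x,y)=1-\hat f(x)_y$, the set calibrated on $\cE$ is $\{y:\alpha(x_{new},y)\le q(\cE,\epsilon)\}$. For the unobserved scores $\cE_1=\{\alpha(x_j,y_j)\}_{j\le n}$, this set has coverage at least $1-\epsilon$ if the precise pairs are exchangeable \citep{vovk}. \citet{javanmardi} replace $\cE_1$ by the largest candidate score of each instance ($\cE_{\max}$), by all candidate scores ($\cE_{\rm all}$), or by the average candidate score of each instance ($\cE_{\rm mean}$).

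More generally, a \emph{procedure with $m$ points} is a measurable, possibly randomized, map $\cT$ from $(x_j,S_j)_{j\le m}$ and $x_{new}$ to a subset $\cT(x_{new})\subseteq\cY$. It is \emph{$\gamma$-valid} if $\Prob(y_{new}\in\cT(x_{new}))\ge1-\epsilon$ whenever the data are i.i.d.\ from a law in $\cP_\gamma$. Write $\size_P(\cT)=\E|\cT(x_{new})|$ for i.i.d.\ data from $P$, and put
\[
\Opt^{(m)}_\gamma(P)=\inf\{\size_P(\cT):\cT\text{ is $\gamma$-valid with $m$ points}\},\qquad
\Opt_\gamma(P)=\inf_m\Opt_\gamma^{(m)}(P).
\]
The competitors in these infima must be valid on all of $\cP_\gamma$, but they may be designed with full knowledge of $P$.

\section{Optimal Calibration with Partially Labeled Data}

\subsection{Pooled Scores}

Theorem~2 of \citet{javanmardi} concerns $\cE_{\rm all}$. It requires $q(\cE_1,\epsilon)\le1/2$ and $\epsilon\le\min\{\frac14,\frac{n+K}{K(n+1)}\}$, so roughly $\epsilon\le1/K$, and its proof uses $|S_j|\ge2$. We first remove the dependence on $K$.

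\begin{theorem}\label{thm:pool}
Let $N=\sum_j|S_j|$ and let $r\ge1$ be an integer. If $q(\cE_1,\epsilon)\le r/(r+1)$ and $(N+1)(1-\epsilon)>rn-1$, then $q(\cE_{\rm all},\epsilon)\ge q(\cE_1,\epsilon)$. Hence the pooled rule is valid if these conditions hold almost surely and the precise pairs are exchangeable.
\end{theorem}

\begin{proof}
Put $p=1-q(\cE_1,\epsilon)\ge1/(r+1)$. Each instance has at most $r$ labels of predicted probability greater than $p$. Some instance has a label of probability exactly $p$, and so has at most $r-1$ such labels. Thus at most $rn-1$ pooled scores lie strictly below $q(\cE_1,\epsilon)$, while $q(\cE_{\rm all},\epsilon)$ has rank at least $rn$.
\end{proof}

For $r=1$, an average candidate set size of $1/(1-\epsilon)$ suffices. In particular, if all $|S_j|\ge2$, every $\epsilon\le1/2$ is allowed, whatever $K$ is.

The constant $1/(1-\epsilon)$ cannot be lowered. Let $K=2$ and $\epsilon\le1/2$, and take integers $t=(1-\epsilon)(n+1)$, $a=n-t$ and $u\in[a,(a-1)/(1-\epsilon)]$. Put $n+1$ points in random order, $a$ of them with true score $1$ and $t+1$ with distinct true scores in $(0,1/2)$. Give both labels as candidates to $u$ points, including the first $a$, and only the true label to the rest. Then $q(\cE_1,\epsilon)<1/2$ always holds. The pooled critical score has rank at most $t+a-1$, and each of the $a$ points contributes a zero score when it is used for calibration. So at most $t-1$ of the $n+1$ possible test points are covered, and validity fails. The average size $1+u/(n+1)$ can be arbitrarily close to $1/(1-\epsilon)$.

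Any hypothesis of the form $q(\cE_1,\epsilon)\le q_0$ already makes the fixed threshold $q_0$ valid. We therefore turn to guarantees that assume nothing about a classifier.

\subsection{Certificates of Coverage}

A \emph{certificate} $\theta=(\pi,\lambda)$ consists of measurable inclusion probabilities $\pi(x,y)\in[0,1]$ and multipliers $\lambda(x,y,z)\ge0$, $z\ne y$, with finite norm $\|\theta\|=\sup_{x,y}\sum_{z\ne y}\lambda(x,y,z)$. Define
\begin{gather*}
v_\theta(x,y,S)=\pi(x,y)+\sum_{z\ne y}\lambda(x,y,z)\big(\one\{z\in S\}-\gamma\big),\\
h_\theta(x,S)=\min_{y\in S}v_\theta(x,y,S),\qquad s_\theta(x)=\sum_y\pi(x,y).
\end{gather*}
If $\|\theta\|\le L$, then $v_\theta$ and $h_\theta$ take values in $[-\gamma L,1+(1-\gamma)L]$. By \eqref{eq:amb}, every $P\in\cP_\gamma$ satisfies
\begin{equation}\label{eq:weak}
\E h_\theta(X,S)\le\E v_\theta(X,Y,S)\le\E\pi(X,Y).
\end{equation}
The observable quantity $h_\theta$ thus bounds, in expectation, the coverage of a set with inclusion probabilities $\pi$. We call $\theta$ \emph{feasible for $P$} if $\E_Ph_\theta\ge1-\epsilon$.

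The choice $\lambda=0$ is the pessimism behind $\cE_{\max}$. Positive multipliers express that a label cannot often be the true one if it is too often accompanied by the same other labels. Dual variables are a familiar device for partially identified quantities \citep{ji,polo}. The next theorem shows that they account for every valid procedure, with a norm controlled by its sample size. For $\gamma=1$ it reduces to Theorem~1 of \citet{cauchois}.

\begin{theorem}\label{thm:nec}
Let $\cT$ be $\gamma$-valid with $m$ points and let $P\in\cP_\gamma$. There is a certificate $\theta$, feasible for $P$, with $\|\theta\|\le m/\gamma$ and $\E_Ps_\theta=\size_P(\cT)$.
\end{theorem}

\begin{proof}
Let $\pi(x,y)=\Prob(y\in\cT(x))$ with calibration data from $P$. This gives the identity for the size. Put $L=m/\gamma$ and let $\mu_x$ be the law of $S$ given $X=x$.

For each $x$, consider the following game. The maximizer chooses $\lambda_{yz}\ge0$ with $\sum_{z\ne y}\lambda_{yz}\le L$ for all $y$. The minimizer chooses a probability vector $\kappa(\cdot\mid S)$ on each nonempty $S$. With $\rho_y=\sum_S\mu_x(S)\kappa(y\mid S)$ and $\rho_{yz}=\sum_{S\ni z}\mu_x(S)\kappa(y\mid S)$, the payoff is
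\[
\sum_S\mu_x(S)\sum_{y\in S}\kappa(y\mid S)\,v_\theta(x,y,S)
=\sum_y\rho_y\pi(x,y)+\sum_y\sum_{z\ne y}\lambda_{yz}(\rho_{yz}-\gamma\rho_y).
\]
The payoff is bi-affine on compact convex sets, so it has a saddle point. The saddle points form a compact-valued correspondence with closed graph in $(\mu_x,\pi(x,\cdot))$, so one can be chosen measurably in $x$. This defines $\lambda$ and $\kappa$. Minimizing the left side over $\kappa$ and maximizing the right side over $\lambda$ gives
\begin{equation}\label{eq:saddle}
\E[h_\theta(X,S)\mid X=x]=\sum_y\rho_y\pi(x,y)+L\sum_ye_y,\qquad e_y=\max_{z\ne y}(\rho_{yz}-\gamma\rho_y)_+ .
\end{equation}

Draw $(X,S)$ from $P$ and $Y'$ from $\kappa(\cdot\mid S)$. Given $Y'=y$, let $S'=\{y\}$ with probability $e_y/(\gamma\rho_y+e_y)$, and $S'=S$ otherwise. For $z\ne y$ and $\rho_y>0$,
\[
\Prob(Y'=y,\ z\in S'\mid X)=\rho_{yz}\frac{\gamma\rho_y}{\gamma\rho_y+e_y}\le\gamma\rho_y .
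\]
So the law of $(X,Y',S')$ lies in $\cP_\gamma$. Moreover, $\Prob(S'\ne S)\le\gamma^{-1}\E\sum_ye_y$.

Take $m+1$ independent copies of this construction. Run $\cT$ with the same randomization on the first $m$ pairs $(X,S)$ and on the first $m$ pairs $(X,S')$. The first run covers the last label $Y'$ with probability $\E\pi(X,Y')$, and the second with probability at least $1-\epsilon$. The runs differ with probability at most $m\Prob(S'\ne S)$. Hence $1-\epsilon\le\E\pi(X,Y')+L\,\E\sum_ye_y$, which equals $\E_Ph_\theta$ by \eqref{eq:saddle}.
\end{proof}

\subsection{The Procedure}

It remains to learn a good certificate without losing validity. Fix base certificates $\theta^i=(\pi^i,\lambda^i)$, $i=1,\dots,J$, of norm at most $L$, where $J\ge2$, and a measurable grouping $g:\cX\times\cY\to\{1,\dots,d\}$. For probability vectors $w=(w_1,\dots,w_d)$ on $\{1,\dots,J\}$, let $\theta_w$ be the certificate that equals $\sum_iw_{g(x,y),i}\,\theta^i$ at $(x,y)$. Let $\Theta$ be the set of all $\theta_w$. For example, one may take $d=1$ and let the $\pi^i$ be indicators of level sets of any nonconformity scores.

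Put
\[
B=1+L,\qquad\Lambda=K/\epsilon,\qquad\eta=\frac1{2\Lambda B}\sqrt{\frac{2d\ln J}{n}} .
\]
Let $\psi$ equal $\Lambda$ on $[0,B]$, decrease linearly to $0$ on $[B,B+B\sqrt n]$, and vanish thereafter. Start with uniform weights and a balance $W_0=0$. For $t=1,\dots,n$:
\begin{enumerate}
\item If $W_{t-1}<B$, the round is \emph{safe} and $\theta_t$ is the full certificate $\pi\equiv1$, $\lambda\equiv0$. Otherwise the round is \emph{active} and $\theta_t=\theta_w$ for the current $w$.
\item Set $W_t=W_{t-1}+\xi_t$, where $\xi_t=h_{\theta_t}(x_t,S_t)-(1-\epsilon)$, and set $\beta_t=\psi(W_{t-1})$.
\item In an active round, let $\hat y_t\in S_t$ be the first label attaining the minimum in $h_{\theta_t}(x_t,S_t)$. Multiply each $w_{r,i}$ by $\exp(-\eta\ell_{t,r,i})$ and renormalize each $w_r$, where
\[
\ell_{t,r,i}=\sum_{y:\,g(x_t,y)=r}\pi^i(x_t,y)-\beta_t\one\{g(x_t,\hat y_t)=r\}\,v_{\theta^i}(x_t,\hat y_t,S_t).
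\]
\end{enumerate}
Write $\pi_t$ for the inclusion probabilities of $\theta_t$. With an independent $U$, uniform on $[0,1]$, the prediction is
\begin{equation}\label{eq:set}
\hat\cT_n(x)=\Big\{y\in\cY:\frac1n\sum_{t=1}^n\pi_t(x,y)\ge U\Big\}.
\end{equation}

The online tools used here are known: exponential weights \citep{freund}, a price for a long-term constraint \citep{mahdavi}, a fallback action that protects a budget \citep{wu}, and averaging of iterates \citep{cesa}. With precise labels, tracking a coverage balance goes back to \citet{gibbs}, and the cost of enforcing it is studied by \citet{gui} and \citet{liu26}. Here the balance records $h_\theta$, because coverage itself is never observed.

Validity does not require independence. Let $\cF_t$ be generated by the first $t$ triples. We assume, for each $t\le n$:
\begin{itemize}
\item[(A1)] Given $\cF_{t-1}$, the pairs $(x_t,y_t)$ and $(x_{new},y_{new})$ have the same law.
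\item[(A2)] $y_t\in S_t$, and $\Prob(z\in S_t\mid\cF_{t-1},x_t,y_t)\le\gamma$ on $\{y_t\ne z\}$ for every $z$.
\end{itemize}
Condition (A1) holds for exchangeable triples. It also holds if the precise pairs are exchangeable and the annotator, who may adapt over time, does not see later points. Both conditions hold for i.i.d.\ data from $\cP_\gamma$.

\begin{theorem}\label{thm:finite}
Under (A1) and (A2), $\Prob(y_{new}\in\hat\cT_n(x_{new}))\ge1-\epsilon$. For i.i.d.\ data from $P\in\cP_\gamma$, every $\theta\in\Theta$ that is feasible for $P$ satisfies
\begin{equation}\label{eq:oracle}
\size_P(\hat\cT_n)\le\E_Ps_\theta+\frac{6K(1+L)}{\epsilon}\sqrt{\frac{d\ln J}{n}} .
\end{equation}
\end{theorem}

\begin{proof}
We always have $|\xi_t|\le B$, and $\xi_t=\epsilon$ in safe rounds. Hence $W_t\ge0$ for all $t$. Since $\theta_t$ is $\cF_{t-1}$-measurable, (A1) and (A2) give
\[
\E\pi_t(x_{new},y_{new})=\E\pi_t(x_t,y_t)\ge\E v_{\theta_t}(x_t,y_t,S_t)\ge\E h_{\theta_t}(x_t,S_t).
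\]
Averaging over $t$ shows that the coverage is at least $1-\epsilon+\E W_n/n\ge1-\epsilon$.

For the size, consider in an active round the linear function
\[
f_t(w)=\sum_{r,i}w_{r,i}\ell_{t,r,i}=s_{\theta_w}(x_t)-\beta_tv_{\theta_w}(x_t,\hat y_t,S_t).
\]
It is at most $s_{\theta_w}(x_t)-\beta_th_{\theta_w}(x_t,S_t)$, with equality at the weights in use. Also $\sum_r\|\ell_{t,r}\|_\infty\le K+\Lambda B\le2\Lambda B$. Apply Lemma~\ref{lem:hedge} to each group over the active rounds and add the bounds. The total regret is at most
\[
R=\frac{d\ln J}{\eta}+\frac\eta2n(2\Lambda B)^2=2\Lambda B\sqrt{2nd\ln J}.
\]
Adding $\beta_t(1-\epsilon)$ to both sides in each round, we obtain
\[
\sum_{t\text{ active}}\big(s_{\theta_t}(x_t)-\beta_t\xi_t\big)\le\sum_{t\text{ active}}\Big(s_\theta(x_t)-\beta_t\big(h_\theta(x_t,S_t)-1+\epsilon\big)\Big)+R .
\]
Both $\beta_t\ge0$ and the type of round $t$ are $\cF_{t-1}$-measurable. By feasibility, the right side has expectation at most $n\E_Ps_\theta+R$. In a safe round, $s_{\theta_t}(x_t)-\beta_t\xi_t=K-\Lambda\epsilon=0$, so the left sum may be extended to all rounds.

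Let $\Psi(u)=\int_0^u\psi$. As $\psi$ has Lipschitz constant $\Lambda/(B\sqrt n)$, we have $\beta_t\xi_t\le\Psi(W_t)-\Psi(W_{t-1})+\Lambda B/(2\sqrt n)$. Since $\Psi\le\Lambda B(1+\sqrt n/2)$, it follows that $\sum_t\beta_t\xi_t\le\Lambda B(1+\sqrt n)$. Therefore
\[
n\size_P(\hat\cT_n)=\E\sum_ts_{\theta_t}(x_t)\le n\E_Ps_\theta+R+2\Lambda B\sqrt n ,
\]
and $2\sqrt2+2/\sqrt{\ln2}<6$ gives \eqref{eq:oracle}.
\end{proof}

For i.i.d.\ data, coverage is also controlled given the calibration sample. By \eqref{eq:weak}, $W_n\ge0$ and the Azuma--Hoeffding inequality, it is at least $1-\epsilon-B\sqrt{\ln(1/\delta)/(2n)}$ with probability $1-\delta$.

Now fix a partition of $\cX$ into $c$ cells and group the pairs $(x,y)$ by cell and label, so that $d=cK$. Use the $J=2K$ base certificates $\pi\equiv a$, $\lambda(x,y,z)=L\one\{z=z_0\}$, indexed by $a\in\{0,1\}$ and $z_0\in\cY$. At label $y$, the choice $z_0=y$ gives zero multipliers. Hence $\Theta$ consists of all certificates of norm at most $L$ that are constant on cells. This choice yields our main result.

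\begin{theorem}\label{thm:main}
Let $\epsilon\in(0,1)$ and $\gamma\in(0,1]$.
\begin{enumerate}
\item[(a)] There are partitions and norm bounds, not depending on $P$, for which $\hat\cT_n$ is valid under (A1) and (A2) for every $n$ and, for every $P\in\cP_\gamma$,
\[
\lim_{n\to\infty}\size_P(\hat\cT_n)=\Opt_\gamma(P)=\inf\{\E_Ps_\theta:\E_Ph_\theta\ge1-\epsilon\}.
\]
\item[(b)] Let $|\cX|=c<\infty$ and let each point be a cell. For any $m$, the choice $L=m/\gamma$ gives, for all $n$ and all $P\in\cP_\gamma$,
\[
\size_P(\hat\cT_n)\le\Opt^{(m)}_\gamma(P)+\frac{6K(1+L)}{\epsilon}\sqrt{\frac{cK\ln(2K)}{n}} .
\]
For a suitable $L=L_0(K,\gamma)<\infty$, with $L_0(K,1)=0$, the same bound holds with $\Opt_\gamma(P)$ in place of $\Opt_\gamma^{(m)}(P)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Choose a refining sequence of finite partitions that generates the Borel $\sigma$-field. By repeating its terms, arrange that the $n$th has at most $n^{1/4}$ cells. Take $L=n^{1/4}$. The last term of \eqref{eq:oracle} then tends to zero.

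Let $\sigma$ be the infimum in the statement. Theorems~\ref{thm:nec} and~\ref{thm:finite} give validity and $\sigma\le\Opt_\gamma(P)\le\size_P(\hat\cT_n)$. Conversely, let $\theta$ be feasible and mix it with the full certificate, giving the latter weight $u\in(0,1)$. The mixture $\theta'$ has $h_{\theta'}=(1-u)h_\theta+u$, so $\E h_{\theta'}\ge1-\epsilon+u\epsilon$ and $\E s_{\theta'}\le\E s_\theta+uK$.

Replace each coordinate of $\theta'$ by its conditional expectation given the cell of $X$ in the $n$th partition. This does not increase the norm, and the coordinates converge in $L^1$ by martingale convergence. Both $h$ and $s$ are Lipschitz in the coordinates. For large $n$ the resulting certificate is therefore feasible and belongs to $\Theta$, and its size tends to $\E s_{\theta'}$. By \eqref{eq:oracle}, $\limsup_n\size_P(\hat\cT_n)\le\E s_\theta+uK$. Let $u\to0$ and take the infimum over $\theta$.

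(b) The class $\Theta$ now contains every certificate of norm at most $L$. The first claim follows from Theorem~\ref{thm:nec} and \eqref{eq:oracle}. For the second, apply Lemma~\ref{lem:norm} to the certificate supplied by Theorem~\ref{thm:nec}.
\end{proof}

The theorem also covers the hypotheses of \citet{javanmardi}. For i.i.d.\ data, and when required almost surely, these amount to $Y\in D(X,S)$ for a known subset $D(x,S)\subseteq S$:
\[
D=S\ \text{ for }\cE_{\max},\qquad D=\{y\in S:\hat f(x)_y\ge\tfrac12\}\ \text{ for }\cE_{\rm all},\qquad D=\{y\in S:\hat f(x)_y\ge\tfrac1{|S|}\}\ \text{ for }\cE_{\rm mean}.
\]
(In the second case, all $n$ true scores would otherwise exceed $1/2$ with positive probability.) Let $\cT$ be any procedure valid for all laws with $Y\in D(X,S)$, and define $\pi$ as in the proof of Theorem~\ref{thm:nec}. Relabeling each point by a minimizer of $\pi(X,\cdot)$ over $D(X,S)$ preserves the observed law and the hypothesis. So $\E\min_{y\in D(X,S)}\pi(X,y)\ge1-\epsilon$, which says that $(\pi,0)$ is feasible for the pruned data. Our procedure, run with $\gamma=1$ on the sets $D(x_j,S_j)$, is thus valid and has limiting size at most $\size_P(\cT)$.

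\subsection{Lower Bounds}

Two features of Theorem~\ref{thm:main}(b) are unavoidable: the square-root rate, and the fact that a bound polynomial in $K$ is stated only against competitors with $m$ points.

\begin{theorem}\label{thm:lower}
\leavevmode
\begin{enumerate}
\item[(a)] Let $|\cX|=c$, let $K$ be even, $\epsilon\le1/4$ and $n\ge cK$. For every $\gamma$-valid $\cT$ with $n$ points, some $P\in\cP_\gamma$ has $\size_P(\cT)\ge\Opt_\gamma(P)+\frac14\epsilon^2K\sqrt{cK/n}$.
\item[(b)] Let $0<\gamma<1$ and $\epsilon\le1/2$. There is $a=a(\gamma)>0$ such that, for all large $K$, some $P\in\cP_\gamma$ with constant $X$ has
\[
\Opt_\gamma(P)\le1\qquad\text{and}\qquad\Opt^{(n)}_\gamma(P)\ge aK\quad\text{for all }n\le e^{aK}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) We use Assouad's method. Put $M=cK$ and $\Delta=\frac\epsilon2\sqrt{M/n}$. Split the labels at each $x$ into couples, and give the two members of each couple opposite signs $\sigma_i=\pm1$, where $i\in\cX\times\cY$. Let $P_\sigma$ give $i$ the mass $(1+\Delta\sigma_i)/M$, with $S=\{Y\}$. Excluding each negative $i$ with probability $2\epsilon/(1-\Delta)$ is feasible with $\lambda=0$. Hence $\Opt_\gamma(P_\sigma)\le K(1-\epsilon-\epsilon\Delta)$.

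Laws that differ in one couple have Kullback--Leibler divergence $\frac{2\Delta}M\ln\frac{1+\Delta}{1-\Delta}\le8\Delta^2/M$. By Pinsker's inequality, their $n$-fold products are within total variation distance $\epsilon$. Let $p_i(\sigma)$ be the probability that $\cT$ excludes $i$. For uniformly random signs, $\E[\sigma_ip_i(\sigma)]\ge-\epsilon/2$. Validity says $M^{-1}\sum_i(1+\Delta\sigma_i)p_i(\sigma)\le\epsilon$, so $\E[M^{-1}\sum_ip_i(\sigma)]\le\epsilon+\epsilon\Delta/2$. Some $\sigma$ therefore has $\size_{P_\sigma}(\cT)\ge K(1-\epsilon-\epsilon\Delta/2)$, as required.

(b) We build a chain along which a violation of \eqref{eq:amb} can be passed on while shrinking geometrically. Fix an integer $r>1/(1-\gamma)$ and put
\[
\gamma'=1-\frac1r,\qquad b=\frac{\gamma'-\gamma}{1-\gamma}\in(0,1),\qquad H=\Big\lfloor\frac K{3r+2}\Big\rfloor .
\]
Choose disjoint sets of labels: a singleton $V_0$ and, for $1\le t\le H$, a set $V_t$ of $\lceil Hb^{t-1}\rceil$ labels and a set $G_t$ made of $r$ pairs. Since $1/(1-b)\le r$, at most $K$ labels are used. Let $G_0$, $G_{H+1}$ and $V_{H+1}$ be empty. For $1\le t\le H+1$, a \emph{$t$-link} is a random set consisting of one label from $V_{t-1}$, one from $V_t$, all of $G_{t-1}$, and all but one pair of $G_t$. The choices are uniform and independent, and empty parts are omitted.

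Put $m_t=\epsilon(1-b)b^{t-1}$ for $t\ge1$ and $m_0=1-\epsilon+\epsilon b^H$. These numbers decrease in $t$, and $m_0+\dots+m_H=1$. Under $P$, draw $t\in\{0,\dots,H\}$ with probability $m_t$, draw a $(t+1)$-link, and let $Y$ be its label in $V_t$. Let $S$ be the link with probability $\gamma$, and $\{Y\}$ otherwise. Clearly $P\in\cP_\gamma$.

\emph{A certificate of size one.} Let $\pi$ be the indicator of $V_0$. A label in $V_t$, $t\ge1$, puts the multiplier $b^{-t}/(2r(1-\gamma))$ on each member of $G_t$. A label in any $G_t$ puts $b^{-H}/(1-\gamma)$ on its partner. All other multipliers vanish. On a $t$-link, the labels from $V_{t-1}$ and $V_t$ have $v_\theta=b^{1-t}$, and the others have $v_\theta=b^{-H}\ge b^{1-t}$. So $h_\theta=v_\theta(X,Y,S)$ almost surely. Given $Y\in V_t$ with $t\ge1$, each member of $G_t$ is a candidate with probability exactly $\gamma$, so $v_\theta$ has conditional mean zero. Thus $\E_Ph_\theta=m_0\ge1-\epsilon$ and $\Opt_\gamma(P)\le1$.

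\emph{A nearby law.} Under $P$, the $t$-links have total mass $\gamma m_{t-1}$. Select a part of mass $\gamma m_t$, independently of the realized link. For $t\le H$, relabel this part by its member in $V_t$. For $t=H+1$, replace its candidate set by $\{Y\}$. Call the resulting law $Q$. The observed laws under $P$ and $Q$ are within total variation distance $\gamma m_{H+1}\le\epsilon b^H$.

We check that $Q\in\cP_\gamma$. Given $Y\in V_t$, the label is uniform on $V_t$ and independent of $S\setminus\{Y\}$, so it suffices to consider each $V_t$ as a whole. The set $V_0$ has mass $m_0-\gamma m_1$, of which $\gamma(m_0-m_1)$ is on links, a fraction of at most $\gamma$. For $t\ge1$,
\[
m_t\big(1+\gamma(1-b)\big)\le Q(Y\in V_t)\le2m_t .
\]
For $z\in G_t$ we have
\[
Q(Y\in V_t,\ z\in S)=\gamma m_t\gamma'+\gamma(m_t-m_{t+1})=\gamma m_t\big(1+\gamma(1-b)\big).
\]
Any other false label occurs in at most one of the two kinds of link, so its joint mass is at most $\gamma m_t$. This proves \eqref{eq:amb}.

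Under $Q$, each label outside $V_0$ has mass at most $2\epsilon(1-b)/H$. Let $\cT$ be $\gamma$-valid with $n$ points, and calibrate it on data from $P$. Its probability of covering a label drawn from $Q$ lies between the two sides of
\[
1-\epsilon-n\epsilon b^H\le m_0-\gamma m_1+\frac{2\epsilon(1-b)}H\size_P(\cT).
\]
Hence $\size_P(\cT)\ge\gamma H/4$ whenever $(n+1)b^H\le\gamma(1-b)/2$. Since $H$ grows linearly in $K$, the claim follows.
\end{proof}

In the range of part (a), the minimax excess size therefore has order $\sqrt{c/n}$ for fixed $K$, $\gamma$ and $\epsilon$. For $\gamma=1$, the dependence on $K$ in Theorem~\ref{thm:main}(b) is also optimal up to a factor $\sqrt{\ln(2K)}$. For $\gamma<1$, part (b) shows that no procedure approaches $\Opt_\gamma$ uniformly with a sample size polynomial in $K$.

\section{Contamination Models}

We now bound the optimum for the two kinds of contamination that are common in PLL experiments.

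\subsection{Random Contamination}

\citet{javanmardi} add each false label independently with probability $p$, and add a uniformly random one if none was chosen. Each false label is then a candidate with probability exactly $\gamma=p+(1-p)^{K-1}/(K-1)$. Let
\[
\Opt^*(P)=\inf\Big\{\E\sum_y\pi(X,y):\E\pi(X,Y)\ge1-\epsilon\Big\}
\]
be the size of the oracle that knows the law of $(X,Y)$ \citep{sadinle}.

\begin{theorem}\label{thm:random}
Suppose that \eqref{eq:amb} holds with equality for some $\gamma<1$. Then $\Opt_\gamma(P)=\Opt^*(P)$, whereas the pooled rule, with any score, has expected size at least
\[
(1-\epsilon)K-\frac{\epsilon(1-\gamma)}\gamma-\frac K{\gamma(n+1)} .
\]
Under random contamination, every $1$-valid procedure, including the one based on $\cE_{\max}$, has expected size at least $(1-\epsilon)K$.
\end{theorem}

\begin{proof}
Given $\pi$, take $\lambda(x,y,z)=\pi(x,z)/(1-\gamma)$. For every $y\in S$,
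\[
v_\theta(x,y,S)=\sum_{z\in\cY}\pi(x,z)\frac{\one\{z\in S\}-\gamma}{1-\gamma},
\]
which is the usual unbiased correction for a known mechanism \citep{cid}. Hence $\E h_\theta=\E\pi(X,Y)$. The first claim follows from \eqref{eq:weak} and Theorem~\ref{thm:main}(a).

Next take $n+1$ i.i.d.\ triples with $N'$ candidates in total, and let $q_j$ be the pooled critical score computed without point $j$. For each $j$, at least $(1-\epsilon)(N'-K)$ of the $N'$ scores are at most $q_j$. The same then holds for $\min_jq_j$. By symmetry, the pooled set $\cT$ satisfies $\E|S_{new}\cap\cT(x_{new})|\ge(1-\epsilon)\E|S|-K/(n+1)$. The left side is at most $\gamma\size_P(\cT)+1-\gamma$, and $\E|S|=\gamma K+1-\gamma$. Rearranging gives the second claim.

Finally, under random contamination, keep $Y$ with probability $1/K$ and otherwise replace it by a uniform member of $S\setminus\{Y\}$. The observed law is unchanged, and the new label is uniform on $\cY$ given $X$. A $1$-valid procedure must cover it with probability at least $1-\epsilon$.
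\end{proof}

For $K=10$, $\epsilon=0.1$ and $n=6000$, the bound for the pooled rule is about $8.4$ at $p=0.1$ and $9.0$ at $p=0.7$. The empirical averages reported by \citet{javanmardi} lie between $8.1$ and $9.4$. The limiting size of \eqref{eq:set} is at most $1$ as soon as some classifier has accuracy $0.9$.

\subsection{Instance-Dependent Contamination}

If only the inequality \eqref{eq:amb} is known, partial labels have a cost. The next theorem gives the exact accuracy at which small valid sets are guaranteed to exist. Its first part is a set-valued version of the ambiguity bound of \citet{cour}.

\begin{theorem}\label{thm:threshold}
Let $C(x)$ be a set of $k$ labels, depending measurably on $x$, and write $\delta=\Prob(Y\notin C(X))$. If $P\in\cP_\gamma$, $\gamma k<1$ and $\delta\le\epsilon(1-\gamma k)$, then $\Opt_\gamma(P)\le k$. Conversely, let $K\ge k+1/\gamma$ and $\epsilon<\tau\le1$. Some $P\in\cP_\gamma$ has $\delta=\tau(1-\gamma k)_+$ and $\Opt_\gamma(P)\ge(1-\epsilon/\tau)(K-k)$.
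\end{theorem}

\begin{proof}
Let $\pi$ be the indicator of $C$, and let $\lambda(x,y,z)=\one\{y\notin C(x),z\in C(x)\}/(1-\gamma k)$. Then $h_\theta\ge1-\one\{S\cap C(x)=\emptyset\}/(1-\gamma k)$, so $\E h_\theta\ge1-\delta/(1-\gamma k)\ge1-\epsilon$.

For the converse, let $X$ be constant. Draw $z\in C$ and $u\notin C$ uniformly and independently. With probability $1-\tau$, let $Y=z$ and $S=\{z\}$. Otherwise let $Y=u$, and let $S=\{u,z\}$ with probability $\min(1,\gamma k)$ and $S=\{u\}$ with the remaining probability. This law $Q$ lies in $\cP_\gamma$. Obtain $P$ by relabeling each $S=\{u,z\}$ with $z$. Since $1/(K-k)\le\gamma$, we have $P\in\cP_\gamma$, and $\delta$ is as stated. The two laws generate the same observations. A valid procedure that includes $u$ with probability $\pi(u)$ must therefore satisfy $\tau\big(1-\sum_{u\notin C}\pi(u)/(K-k)\big)\le\epsilon$.
\end{proof}

In particular, if $\gamma k\ge1$, even a perfect list of $k$ labels does not prevent valid sets of size proportional to $K$.

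\section{Conclusion}

We have characterized the smallest prediction sets that can be validly calibrated on partial labels of bounded ambiguity degree, and we have given one procedure that attains this size in the limit while remaining valid at every sample size. No assumption on a classifier or a score is needed.

The procedure is randomized, depends on the order of the data, and takes $\gamma$ as an input. A mechanism that always adds a particular false label, such as the instance-dependent scheme of \citet{javanmardi}, requires $\gamma=1$. Our results are theoretical, and the constants in \eqref{eq:oracle} are large. We do not know whether the dependence on $\epsilon$ and $m$ in Theorem~\ref{thm:main}(b) is optimal.

\appendix
\section{Auxiliary Lemmas}

The first lemma is the standard bound for exponential weights.

\begin{lem}\label{lem:hedge}
Let $\ell_1,\dots,\ell_T\in\mathbb{R}^J$, and let $p_t$ be the probability vector with $p_{t,i}\propto\exp(-\eta\sum_{u<t}\ell_{u,i})$. For every probability vector $p$,
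\[
\sum_t\langle p_t-p,\ell_t\rangle\le\frac{\ln J}\eta+\frac\eta2\sum_t\|\ell_t\|_\infty^2 .
\]
\end{lem}

\begin{proof}
Hoeffding's lemma gives $\ln\sum_ip_{t,i}e^{-\eta\ell_{t,i}}\le-\eta\langle p_t,\ell_t\rangle+\eta^2\|\ell_t\|_\infty^2/2$. The left sides add up to $\ln\big(J^{-1}\sum_ie^{-\eta\sum_t\ell_{t,i}}\big)\ge-\ln J-\eta\sum_t\langle p,\ell_t\rangle$.
\end{proof}

The second uses the fact that the dual constraints do not depend on the data, which \citet{khand} also exploit for conditional linear programs.

\begin{lem}\label{lem:norm}
There is $L_0(K,\gamma)<\infty$, with $L_0(K,1)=0$, such that the following holds for finite $\cX$. For every certificate $\theta$ there is a certificate $\theta'$ with the same $\pi$, with $\|\theta'\|\le L_0$, and with $\E_Ph_{\theta'}\ge\E_Ph_\theta$ for all $P\in\cP_\gamma$.
\end{lem}

\begin{proof}
For $\gamma=1$, deleting the multipliers cannot decrease $v_\theta$. In general, consider the polyhedron of all $(p,\lambda,u)$ with $p\in[0,1]^K$, $\lambda\ge0$, and
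\[
u_S\le p_y+\sum_{z\ne y}\lambda_{yz}(\one\{z\in S\}-\gamma)\qquad\text{for all }y\in S\subseteq\cY .
\]
It depends only on $K$ and $\gamma$. By the Minkowski--Weyl theorem, it is the sum of a polytope contained in it and its recession cone. Let $L_0$ be the largest value of $\max_y\sum_{z\ne y}\lambda_{yz}$ on the polytope.

For each $x$, decompose $(\pi(x,\cdot),\lambda(x,\cdot,\cdot),h_\theta(x,\cdot))$ accordingly as $(p',\lambda',u')+(p'',\lambda'',u'')$. The recession direction has $p''=0$, $\lambda''\ge0$, and $u''_S\le\sum_{z\ne y}\lambda''_{yz}(\one\{z\in S\}-\gamma)$ for all $y\in S$. Taking $y=Y$ and using \eqref{eq:amb} gives $\E_P[u''_S\mid X=x]\le0$. Hence $\theta'=(\pi,\lambda')$ satisfies $\E_Ph_{\theta'}\ge\E_Pu'_S\ge\E_Ph_\theta$.
\end{proof}

\end{document}
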